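# A Series Test for Sequential Hypothesis Testing with Arbitrary Null Hypotheses

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathcal P$ be any set of distributions over a countable alphabet. A sequential tester reads i.i.d. samples from an unknown $p$. It should rarely stop if $p\in\mathcal P$, and otherwise it should stop, with probability $2/3$, within a deadline $k(p)$. We determine which deadlines can be met. The criterion is a series $\sum_t a_t/t$, where $a_t$ is a Neyman–Pearson error at sample size $t$ and one prior on $\mathcal P$ is shared by all terms. Up to a universal constant factor in the deadline, a tester with false alarm probability $1/3$ exists if and only if the series is small for every prior. An asymptotic version, for large deadlines and arbitrarily small false alarm probability, loses only a factor $1+\eta$, for every $\eta>0$.

As an application we find, up to constant factors, all achievable deadlines that depend on the total variation distance $d$ in uniformity testing and two-sample testing over $n$ symbols. For $d\ge n^{-1/4}$, a two-sample tester that is not told $d$ needs only $O(n^{2/3}/d^{4/3})$ samples, with no iterated logarithm. We also construct two properties with the same fixed-sample complexity, up to constants, at all small distances and error probabilities, whose sequential complexities differ by a factor $\log\log(1/d)$.

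**Keywords and phrases** property testing, sequential hypothesis testing, A/B testing, iterated logarithm

## 1 Introduction

An experimenter who may stop at any time pays for this freedom with extra samples. For a coin the price is classical: detecting an unknown bias $d$, while rarely rejecting a fair coin, takes order $d^{-2}\log\log(1/d)$ tosses [9, 22].

Daskalakis and Kawase [4] brought the question to distribution testing. They asked for stopping rules whose deadline is as small a function of the unknown distribution as possible. They proved an iterated-logarithm lower bound for coins, and converted fixed-sample testers into stopping rules at the cost of a factor $\log\log(1/d)$. Fawzi, Flammarion, Garivier and Oufkir [10] improved their two-sample bound to

$$O\left(\frac{n^{2/3}L^{1/3}}{d^{4/3}}+\frac{\sqrt{nL}+L}{d^2}\right),\qquad L=\log\log\frac1d. \tag{1}$$

General null hypotheses have been studied recently. Ram and Ramdas [19] and Ramdas [20] ask when a test of power one exists, and [20] characterizes this through finite-sample tests. Asymptotic rates for a fixed alternative are studied in [1, 5]. For a fixed false alarm probability, Agrawal, Ram and Ramdas [1] give an iterated-logarithm lower bound along certain sequences of alternatives, and sufficient conditions for matching it; see also [23]. To our knowledge, no necessary and sufficient condition was known for meeting a given deadline under a general null hypothesis.

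We give such a condition. Our results are as follows.

1. Theorems 1 and 2 reduce the sequential problem, for every null hypothesis on a countable alphabet and every deadline, to a series of fixed-sample problems between two mixtures.
2. Theorem 4 evaluates the criterion for uniformity and two-sample testing. In particular, the factor $L^{1/3}$ in (1) can be removed.
3. Theorem 5 shows that fixed-sample complexity, even when known for every error probability, does not determine sequential complexity.
4. Theorem 6 shows that, at a constant-factor cost, a stopping rule can be given a concentrated stopping time, or be replaced by a product of independent bets.

Earlier lower bounds [3, 4, 10, 15] show, for a particular problem, that a rule cannot stop much before its deadline. They then add up false alarm probabilities over disjoint time windows. For a general problem the first step is false, and a stopping time may be spread over arbitrarily many scales. Our main idea is to let the rule estimate its own probability of having stopped earlier. With multilevel sampling, in the manner of Giles [12], the variances of these estimates have a bounded sum over all scales. The weight $1/t$ in our series is the one in Spitzer's criterion for the law of large numbers [24].

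### 1.1 Model

Let $\Sigma$ be a countable alphabet and $\mathcal P$ a nonempty set of distributions on $\Sigma$. Logarithms are natural unless a base is shown.

A *stopping rule* reads i.i.d. samples, may use independent coins, and stops at a time $\tau\in\{1,2,\dots,\infty\}$. Its *level* is $\sup_{q\in\mathcal P}\Pr_q[\tau<\infty]$. Following [4], we call it *proper* if its level is at most $1/3$.

A *deadline* is a function $k$ from distributions to $[1,\infty]$. A rule *meets* $k$ if $\Pr_p[\tau\le k(p)]\ge2/3$ whenever $k(p)<\infty$.

A $t$-sample *test* is a function $\phi:\Sigma^t\to[0,1]$, read as a rejection probability. A *prior* is a finitely supported probability measure $\mu$ on distributions, and $\mathbb E_\mu\phi$ is the $\mu$-average of $\mathbb E_p\phi$. The Neyman–Pearson error between two priors is

$$\mathrm{NP}_t(\mu,\nu)=\min\{\mathbb E_\mu\phi:\ \phi\text{ is a $t$-sample test with }\mathbb E_\nu\phi\ge2/3\}.$$

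Let $a_t(\mu,k)$ be the supremum of $\mathrm{NP}_t(\mu,\nu)$ over priors $\nu$ on $\{p:k(p)\le t\}$, or $0$ if that set is empty. Our criterion is

$$S(k)=\sup_{\mu\text{ on }\mathcal P}\ \sum_{t=1}^\infty\frac{a_t(\mu,k)}{t}.$$

Increasing $k$ cannot increase $S(k)$. Note that $\nu$ may depend on $t$, while $\mu$ may not. We count samples only and make no claims about running time.

### 1.2 Our results

The first two theorems hold for every $\mathcal P$, every deadline $k$ and every $\eta\in(0,1]$.

▶ **Theorem 1** (Lower Bound). *If a rule of level $\alpha\le\eta/36$ meets $k$, then*
$$S(\lceil(1+\eta)k\rceil)\le80\,\alpha\log(e/\eta).$$

▶ **Theorem 2** (Upper Bound). *If $S(k)<\infty$, then some rule of level at most $4S(k)/\eta$ meets $\lceil(1+\eta)k\rceil$.*

▶ **Corollary 3** (Series Test).

**(a)** *If $S(k)\le1/12$, then a proper rule meets $3k$. If a proper rule meets $k$, then $S(400k)\le1/100$.*

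**(b)** *The following are equivalent.*

- *For all $\alpha,\eta>0$ there is $t_0$ such that a rule of level at most $\alpha$ meets $\max\{t_0,(1+\eta)k\}$.*
- *For all $\eta>0$, the series $\sum_t a_t(\mu,(1+\eta)k)/t$ converges uniformly over priors $\mu$ on $\mathcal P$.*

We next consider the two problems of [4]. The null hypothesis is $p=q$, for distributions on $n\ge2$ symbols. In the *one-sample* problem $q$ is known. In the *two-sample* problem each step supplies an independent sample from each distribution.

Put $\epsilon_j=2^{-j}$. A rule *meets* a sequence $(k_j)_{j\ge2}$ in $[1,\infty]$ if, for each finite $k_j$, it has $\Pr[\tau\le k_j]\ge2/3$ whenever $d_{\rm tv}(p,q)\ge\epsilon_j$. With $\Lambda(t,\epsilon)=\min\{t^2\epsilon^4/n,\ t\epsilon^2\}$, consider the conditions

$$\text{(I)}\quad\sum_{j\ge2}e^{-\Lambda(k_j,\epsilon_j)}\le\frac13,\qquad\qquad\text{(II)}\quad k_j\ge n^{2/3}\epsilon_j^{-4/3}\ \text{ for all }j.$$

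▶ **Theorem 4** (One-Sample and Two-Sample Testing). *There is a universal constant $C$ such that:*

**(a)** *If (I) holds, then for every $q$ a proper one-sample rule meets $(Ck_j)$. If $q$ is uniform and a proper rule meets $(k_j)$, then $(Ck_j)$ satisfies (I).*

**(b)** *If (I) and (II) hold, then a proper two-sample rule meets $(Ck_j)$. If a proper two-sample rule meets $(k_j)$, then $(Ck_j)$ satisfies (I) and (II).*

*In particular, with $d=d_{\rm tv}(p,q)>0$, a proper two-sample rule meets*

$$O\left(\frac{n^{2/3}}{d^{4/3}}+\frac{\sqrt{n\ell}+\ell}{d^2}\right),\qquad\ell=\log\log\left(16+\frac1{nd^4}\right). \tag{2}$$

Thus not knowing $d$ costs only a constant factor when $d\ge n^{-1/4}$. Bound (1) is described in [10] as optimal. It agrees with (2) as $d\to0$ for fixed $n$, but it exceeds (2) by an unbounded factor when, for example, $d=n^{-1/8}$.

For a general property $\mathcal P$, write $d=\inf_{q\in\mathcal P}d_{\rm tv}(p,q)$. Let $m(\epsilon,\delta)$ be the least fixed sample size that distinguishes $p\in\mathcal P$ from $d\ge\epsilon$ with both error probabilities at most $\delta$.

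▶ **Theorem 5** (Separation). *There are properties $\mathcal P_0,\mathcal P_1$ on a countably infinite alphabet such that:*

**(a)** *Both have $m(\epsilon,\delta)=\Theta(\epsilon^{-3}\log(1/\delta))$ for all $\epsilon\le1/8$ and $\delta\le1/3$.*

**(b)** *For $\mathcal P_0$, a proper rule meets $O(d^{-3})$.*

**(c)** *For $\mathcal P_1$, a proper rule meets $O(d^{-3}\log\log(16/d))$, but none meets $10^{-6}d^{-3}\log\log(1/d)$ for all sufficiently small $d>0$.*

So the multiplicative loss in the reduction of [4] is necessary for one property and avoidable for another with the same fixed-sample complexity.

▶ **Theorem 6** (Normal Forms). *There is a universal constant $C$ such that the following hold for every $\mathcal P$ and every $k$ that a proper rule meets.*

**(a)** *There are a proper rule and a function $h\le Ck$, with values in $[1,\infty]$, such that $\Pr_p[h(p)\le\tau\le Ch(p)]\ge2/3$ for every $p$.*

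**(b)** *There are randomized statistics $B_0,B_1,\ldots\in\{0,1,3\}$, computed independently from consecutive disjoint blocks of samples, with $\mathbb E_qB_j\le1$ for all $q\in\mathcal P$. The rule that stops when $B_0\cdots B_j\ge3$ is proper and meets $Ck$.*

Part (a) is a general counterpart of the two-sided bound on the stopping time in [4, Theorem 3]. Part (b) concerns testing by betting [21]. It says that, for i.i.d. data, test supermartingales updated in blocks are as fast as arbitrary stopping rules, up to a constant.

## 2 Known Results

In the first two statements, $0<\epsilon\le1/4$, $0<\delta\le1/3$ and $L=\log(1/\delta)$. The task is to distinguish $p=q$ from $d_{\rm tv}(p,q)\ge\epsilon$ on $n$ symbols, with error probability at most $\delta$.

▶ **Theorem 7** ([7]). *If $q$ is known, $O((\sqrt{nL}+L)/\epsilon^2)$ samples suffice.*

▶ **Theorem 8** ([2, 6]). *If both distributions are unknown, $O(n^{2/3}L^{1/3}/\epsilon^{4/3}+(\sqrt{nL}+L)/\epsilon^2)$ samples suffice. For $\delta=1/3$, $\Omega(n^{2/3}/\epsilon^{4/3})$ samples are necessary.*

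▶ **Theorem 9** (Hoeffding [13]). *Let $U$ be the average of a $t$-sample test $\phi$ over all ordered choices of $t$ distinct positions among $u\ge t$ i.i.d. samples. Then $\operatorname{Var}U\le(t/u)\operatorname{Var}\phi$.*

▶ **Theorem 10** ([14, 17]). *Given $N$ i.i.d. samples, the frequency of a fixed event exceeds its probability by at least $\gamma$ with probability at most $e^{-2N\gamma^2}$. For real samples, the empirical distribution function is uniformly within $\gamma$ of the true one, except with probability $2e^{-2N\gamma^2}$.*

We also use a standard form of the minimax theorem.

▶ **Lemma 11.** *Let $(g_i)$ be a family of continuous affine real functions on a nonempty compact convex set $X$. Suppose every finite convex combination of them is nonpositive somewhere on $X$. Then they are all nonpositive at a common point.*

**Proof.** If this failed for a finite subfamily, a hyperplane would strictly separate the image of $X$ from the nonpositive orthant. Its normal would give a convex combination that is positive everywhere. The general case follows by compactness. ◀

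## 3 Lower bounds

### 3.1 The case of an arbitrary null hypothesis

We first construct estimates of a rule's own stopping probability.

▶ **Lemma 12.** *Fix a rule and an integer $K\ge49$. Let $s_t$ be the largest of $1,2,4,\dots$ not exceeding $t/K$, with $s_t=0$ if $t<K$. There are randomized statistics $W_t$ of $t$ samples, using only runs of the rule of length at most $s_t$, with the following property. For every $p$, writing $\pi=\Pr_p[\tau<\infty]$, we have $\mathbb E_pW_t=\Pr_p[\tau\le s_t]$ and*

$$\operatorname{Var}_pW_t\le\frac{\pi}{\sqrt K},\qquad\sum_{t\ge1}\frac{\operatorname{Var}_pW_t}{t}\le\frac{3\pi}{\sqrt K},\qquad\sum_{j\ge0}\operatorname{Var}_pW_{K2^j}\le\frac{4\pi}{\sqrt K}.$$

**Proof.** For each $i\ge0$ with $2^i\le t/K$, make $r_i=\lceil\sqrt{t/2^i}\,\rceil$ runs of the rule, each on $2^i$ fresh samples and with fresh coins. Record the fraction of these runs that stop in $(2^{i-1},2^i]$. Let $W_t$ be the sum of these fractions over $i$. The number of samples used is

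$$\sum_i r_i2^i\le2\sqrt t\sum_{2^i\le t/K}2^{i/2}\le\frac{7t}{\sqrt K}\le t.$$

Let $w_i=\Pr_p[2^{i-1}<\tau\le2^i]$, so that $\sum_iw_i=\pi$. The mean of $W_t$ is as stated, and independence gives

$$\operatorname{Var}_pW_t\le\sum_{2^i\le t/K}\frac{w_i}{r_i}\le\sum_{2^i\le t/K}w_i\sqrt{2^i/t}.$$

The first bound is immediate. For the other two, exchange the order of summation and use

$$2^{i/2}\sum_{t\ge K2^i}t^{-3/2}\le\frac3{\sqrt K},\qquad\sum_{j\ge i}2^{(i-j)/2}\le4.\qquad◀$$

Next we split a rule into fixed-sample tests that keep its power but have summable errors.

▶ **Lemma 13.** *For every rule and $0<\theta\le1/9$ there are $t$-sample tests $\phi_t$ such that, for every $p$:*

1. *$\mathbb E_p\phi_t\ge\Pr_p[\tau\le t]-\theta$ for all $t$.*
2. *If $\pi=\Pr_p[\tau<\infty]\le\theta/4$, then $\sum_t\mathbb E_p\phi_t/t\le6\pi\log(e/\theta)$.*

**Proof.** Apply Lemma 12 with $K=\lceil16/\theta^6\rceil$. The test computes $W_t$ and also runs the rule once on all $t$ samples. It rejects if $W_t\ge\theta/2$ or if that run has $s_t<\tau\le t$.

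If $\Pr_p[\tau\le s_t]\le\theta$, the second event gives item 1. Otherwise $\mathbb E_pW_t>\theta$, and Chebyshev's inequality gives
$$\Pr_p[W_t<\theta/2]\le\frac{4}{\theta^2\sqrt K}\le\theta.$$
So item 1 holds in both cases.

For item 2, the event $s_t<\tau\le t$ implies $\tau\le t<2K\tau$. Hence

$$\sum_t\frac{\Pr_p[s_t<\tau\le t]}t\le\mathbb E_p\Big[\mathbf 1_{\tau<\infty}\sum_{\tau\le t<2K\tau}\frac1t\Big]\le\pi\,(1+\log 2K).$$

Since $\mathbb E_pW_t\le\theta/4$, we also have

$$\sum_t\frac{\Pr_p[W_t\ge\theta/2]}t\le\frac{16}{\theta^2}\cdot\frac{3\pi}{\sqrt K}\le12\theta\pi.$$

Finally, $2K\le34/\theta^6$ and $1+\log34+12\theta\le6$. ◀

**Proof of Theorem 1.** Take the tests of Lemma 13 with $\theta=\eta/9$. We recover the lost power by using slightly more samples.

For $u\ge1$, put $t=\lfloor u/(1+\eta)\rfloor$. If $t=0$, let $\psi_u=0$. Otherwise let $U$ be the average of $\phi_t$ over $u$ samples, as in Theorem 9, and let $\psi_u=2U-U^2\in[0,1]$.

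Suppose $\lceil(1+\eta)k(p)\rceil\le u$. Since $\tau$ is an integer, $\Pr_p[\tau\le t]\ge2/3$. Thus $b=\mathbb E_p\phi_t\ge2/3-\theta$. Theorem 9 gives $\operatorname{Var}_pU\le b(1-b)/(1+\eta)$, so

$$\mathbb E_p\psi_u=b+b(1-b)-\operatorname{Var}_pU\ge b+\frac\eta2\,b(1-b)\ge\frac23.$$

The last step uses $b(1-b)\ge2/9$ when $2/3-\theta\le b\le2/3$. It follows that $a_u(\mu,\lceil(1+\eta)k\rceil)\le\mathbb E_\mu\psi_u$ for every $\mu$.

Each $t$ arises from at most two values of $u$, both at least $t$. Also $\mathbb E_q\psi_u\le2\mathbb E_q\phi_t$. Since $\alpha\le\theta/4$, every $q\in\mathcal P$ satisfies

$$\sum_u\frac{\mathbb E_q\psi_u}u\le4\sum_t\frac{\mathbb E_q\phi_t}t\le24\alpha\log\frac{9e}\eta\le80\alpha\log\frac e\eta.$$

Averaging over $\mu$ completes the proof. ◀

▶ **Lemma 14.** *If a proper rule meets $k$, then a rule of level at most $e^{-10}$ meets $180k$, and $S(400k)\le1/100$.*

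**Proof.** Deal the samples in turn to $180$ independent copies of the rule, and stop when $90$ have stopped. By Theorem 10, each error probability is at most $e^{-2\cdot180/36}=e^{-10}$. Now apply Theorem 1 with $\eta=1$, and note that $\lceil360k\rceil\le400k$. ◀

### 3.2 The one-sample and two-sample problems

We prove the necessity statements of Theorem 4. Let $q$ be uniform and let $\mu$ be the point mass at $q$.

We use Paninski's prior [18]. Given $\epsilon\le1/4$, put $\gamma=3\epsilon$ and form $h=\lfloor n/2\rfloor$ disjoint pairs of symbols. Give the $i$th pair the masses $(1\pm\gamma\xi_i)/n$, where the $\xi_i$ are independent uniform signs. The resulting distribution has distance $h\gamma/n\ge\epsilon$ from $q$. Call this prior $\nu$.

With $\xi'$ an independent copy of $\xi$, the likelihood ratio of the $t$-sample mixture has second moment under $q$ equal to

$$\mathbb E\Big(1+\frac{2\gamma^2}n\sum_i\xi_i\xi_i'\Big)^t\le\cosh(2t\gamma^2/n)^h\le e^{81\Lambda(t,\epsilon)}.$$

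By the Cauchy–Schwarz inequality,

$$\mathrm{NP}_t(\mu,\nu)\ge\tfrac49e^{-81\Lambda(t,\epsilon)}. \tag{3}$$

Suppose a proper rule meets $(k_j)$. For finite $k_j$, let $t_j$ be the least power of two that is at least $400k_j$, and put $b_j=e^{-324\Lambda(t_j,\epsilon_j)}$. Group the indices $j$ by the value of $t_j$.

By (3), the times in $[t_j,2t_j)$ contribute at least $2b_j/9$ to the series for $400k$. Different groups have disjoint intervals. By Lemma 14, the suprema of $b_j$ over the groups therefore sum to at most $9/200$.

Each group is finite, since otherwise its $b_j$ would tend to $1$. For $i<j$ in one group,
$$b_i\le b_j^{4^{j-i}}\le2^{i-j}b_j.$$
Hence $\sum_jb_j\le9/100$. Finally, $\Lambda(t_j,\epsilon_j)\le800^2\Lambda(k_j,\epsilon_j)$, and $\Lambda(Ct,\epsilon)\ge C\Lambda(t,\epsilon)$ for $C\ge1$. So $(Ck_j)$ satisfies (I) for large $C$.

A two-sample rule gives a one-sample rule by simulating the uniform source, so the same conclusion applies to it. Cut off at time $k_j$, it is also a fixed-sample tester at distance $\epsilon_j$. Theorem 8 then shows that $(Ck_j)$ satisfies (II). ◀

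### 3.3 The two properties

Our construction places a witness in a part of very small mass. This idea resembles the separation of tolerant from intolerant testing by Fischer and Fortnow [11].

The alphabet consists of a blank $\bot$, the *data symbols* $(i,b)$ with $i\ge1$ and $b\in\{0,1\}$, and the *keys*, which are the nonempty finite binary strings. For an integer $D\ge0$, let $x_p(D)$ be the mass of data symbols with $i>D$. Let $y_p(D)$ be the mass of keys longer than $D$.

A distribution $p$ belongs to $\mathcal P_1$ if there is an infinite binary string $\sigma$ such that:

- every key in the support is a prefix of $\sigma$;
- every data symbol in the support has the form $(i,\sigma_i)$;
- $y_p(D)\ge x_p(D)^3$ for every $D$.

The property $\mathcal P_0$ consists of the members of $\mathcal P_1$ with at most one key in their support.

▶ **Lemma 15.** *Let $J\subset\{2,3,\dots\}$ be finite and nonempty, and let $H\ge1$. There are a prior $\mu$ on $\mathcal P_1$ and priors $\nu_j$, $j\in J$, with*
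$$\mathrm{NP}_t(\mu,\nu_j)\ge\tfrac12e^{-20t/8^j}\qquad(t\le H).$$
*The prior $\nu_j$ is supported at distance between $2^{-j-1}$ and $2^{1-j}$ from $\mathcal P_1$. If $|J|=1$, then $\mu$ is a prior on $\mathcal P_0$.*

**Proof.** Take an integer $M\ge6H^2$ and let $I_j=\{jM+1,\dots,(j+1)M\}$. Draw a uniform string $\sigma$ of length $(\max J+1)M$.

Define $q_\sigma$ as follows. For each $j\in J$, spread mass $2^{-j}$ uniformly over $\{(i,\sigma_i):i\in I_j\}$. Put mass $8^{1-j}$ on the prefix of $\sigma$ of length $(j+1)M$, which we call key $j$. These masses total less than $1$, and the rest goes to $\bot$. Let $\mu$ be the law of $q_\sigma$.

If $j$ is the first index in $J$ with $(j+1)M>D$, then $x(D)\le2^{1-j}$ and $y(D)\ge8^{1-j}$. If there is no such index, $x(D)=0$. So $q_\sigma\in\mathcal P_1$, and $q_\sigma\in\mathcal P_0$ when $|J|=1$.

To obtain $\nu_j$, modify $q_\sigma$ in two steps. First spread the mass of block $I_j$ uniformly over $I_j\times\{0,1\}$. Then remove all keys with index at least $j$, whose total mass is some $\kappa\le10\cdot8^{-j}$, and renormalize.

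Every member of $\mathcal P_1$ omits at least one of $(i,0),(i,1)$ for each $i$. So the distance from $\mathcal P_1$ is at least $2^{-j-1}$. The distance from $q_\sigma$ is at most $2^{-j-1}+\kappa\le2^{1-j}$.

Under $\mu$, the $t$ samples avoid the removed keys with probability $(1-\kappa)^t\ge e^{-20t/8^j}$, independently of $\sigma$. Given this event, they can be coupled with samples under $\nu_j$ so that the two agree unless an index in $I_j$ repeats. Indeed, distinct indices in $I_j$ carry independent fair bits in both cases. A repeat has probability at most $t^2/M\le1/6$. Hence $\mathbb E_{\nu_j}\phi\ge2/3$ implies $\mathbb E_\mu\phi\ge\frac12e^{-20t/8^j}$. ◀

**Proof of the lower bounds in Theorem 5.** For (a), take $J=\{j\}$ with $\epsilon\le2^{-j-1}<2\epsilon$. A $t$-sample tester for either property has $\delta\ge\frac12e^{-20t/8^j}$. Thus $t=\Omega(\epsilon^{-3}\log(1/\delta))$.

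For (c), suppose a proper rule meets the stated deadline $k$ for small $d>0$. Put $t_j=\lfloor8^j(\log j)/40\rfloor$. For all $j$ beyond some $j_0$, the distributions in the support of $\nu_j$ satisfy
$$400k\le400\cdot10^{-6}\cdot8^{j+1}\log j\le t_j.$$

Apply Lemma 15 with $J=\{j_0,\dots,R\}$ and $H=2t_R$. On each of the disjoint intervals $[t_j,2t_j)$ we get $a_t(\mu,400k)\ge1/(2j)$. Hence $S(400k)\ge\sum_{j=j_0}^R1/(4j)$ for every $R$. This contradicts Lemma 14. ◀

## 4 Upper bounds

### 4.1 The case of an arbitrary null hypothesis

**Proof of Theorem 2.** The $t$-sample tests form a compact convex set in the product topology. Because $\Sigma$ is countable, each map $\phi\mapsto\mathbb E_p\phi$ is continuous. Call a $t$-sample test *powerful* if $\mathbb E_p\phi\ge2/3$ whenever $k(p)\le t$.

First fix $\mu$ and $t$. Apply Lemma 11 to the tests with $\mathbb E_\mu\phi\le a_t(\mu,k)$ and the functions $2/3-\mathbb E_p\phi$, for $k(p)\le t$. Its hypothesis holds by the definition of $a_t$. We obtain a powerful test $\phi_t^\mu$ with $\mathbb E_\mu\phi_t^\mu\le a_t(\mu,k)$.

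Next apply Lemma 11 to the set of sequences of powerful tests and the functions

$$g_{q,H}(\phi)=\sum_{t\le H}\frac{\mathbb E_q\phi_t}t-S(k)\qquad(q\in\mathcal P,\ H\ge1).$$

A finite convex combination of these is at most $\sum_t\mathbb E_\mu\phi_t/t-S(k)$ for some prior $\mu$. It is therefore nonpositive at $(\phi_t^\mu)_t$. We obtain a single sequence of powerful tests with

$$\sum_t\frac{\mathbb E_q\phi_t}t\le S(k)\qquad\text{for every }q\in\mathcal P. \tag{4}$$

> **Algorithm 1:** Stopping rule induced by $(\phi_t)$
>
> 1. Draw $V$ uniformly from $(0,1)$. Call the integers $\lceil(1+\eta)^{j+V}\rceil$, $j\ge0$, *checkpoints*.
> 2. At each distinct checkpoint $t$, apply $\phi_t$ to the first $t$ samples. Stop if it rejects.

Time $1$ is never a checkpoint. A time $t\ge2$ is one with probability at most
$$\frac{\log(t/(t-1))}{\log(1+\eta)}\le\frac4{\eta t}.$$
By (4) and a union bound, the level is at most $4S(k)/\eta$.

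If $k(p)<\infty$, then for every $V$ some checkpoint lies between $k(p)$ and $\lceil(1+\eta)k(p)\rceil$. The test at that checkpoint rejects with probability at least $2/3$. ◀

**Proof of Corollary 3.** Part (a) combines Lemma 14 with Theorem 2 for $\eta=1$. For (b), note that every deadline $k'$ satisfies

$$S(\max\{t_0,k'\})=\sup_\mu\sum_{t\ge t_0}\frac{a_t(\mu,k')}t.$$

So uniform convergence means that $S(\max\{t_0,(1+\eta)k\})\to0$ as $t_0\to\infty$. For $\eta\le1$ and any $t_0$, all sufficiently large $t_1$ satisfy

$$\big\lceil(1+\eta)\max\{t_0,(1+\eta)k\}\big\rceil\le\max\{t_1,(1+4\eta)k\}.$$

Since $\alpha$ and $\eta$ are arbitrary, Theorem 1 gives one implication and Theorem 2 gives the other. ◀

When $\mathcal P$ is a single distribution, we can fix a value of $V$ for which the errors at the checkpoints sum to at most $4S(k)/\eta$. An error schedule chosen in advance, in the spirit of [16], then achieves the guarantee of Theorem 2.

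This fails for $\mathcal P_0$. Suppose tests at distances $2^{-j-1}$ have summable worst-case levels. Infinitely many of them have level below $1/j$, and by Lemma 15 these need $\Omega(8^j\log j)$ samples. Inequality (4) is more flexible, because each null distribution may incur its errors at different times.

### 4.2 The one-sample and two-sample problems

The same flexibility removes the iterated logarithm from the first term of (1). We use the statistic of Chan, Diakonikolas, Valiant and Valiant [2].

▶ **Lemma 16.** *Some two-sample rule of level at most $1/6$ meets $O(n^{2/3}d^{-4/3}+d^{-4})$.*

**Proof.** For each $t\in\{1,2,4,\dots\}$, take initial segments of independent $\mathrm{Poisson}(t)$ lengths from the two streams. Let $X_i,Y_i$ be the counts of symbol $i$, and let $N_i=X_i+Y_i$. Put

$$Z=\sum_iZ_i,\qquad Z_i=\frac{(X_i-Y_i)^2-N_i}{N_i},$$

with $Z_i=0$ if $N_i=0$. The rule stops at time $10t$ if both lengths are at most $10t$ and $Z>9\sqrt t$.

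We first compute moments, ignoring symbols with $p_i+q_i=0$. The $Z_i$ are independent, and $N_i$ is Poisson with mean $\lambda_i=t(p_i+q_i)$. Given $N_i=N\ge2$, we have $Z_i=\frac2N\sum_{a<b}\xi_a\xi_b$ for i.i.d. signs $\xi_a$ of mean $\beta_i=(p_i-q_i)/(p_i+q_i)$. So the conditional mean is $(N-1)\beta_i^2$, and the conditional variance is at most

$$\frac4{N^2}\left[\binom N2+N(N-1)(N-2)\beta_i^2\right]\le2+4(N-1)\beta_i^2.$$

Let $g_i=\mathbb E(N_i-1)_+=\lambda_i-1+e^{-\lambda_i}$. The inequality $e^{-\lambda}\ge(2-\lambda)/(2+\lambda)$ gives $\lambda_i^2\le(2+\lambda_i)g_i\le(3+g_i)g_i$. Consequently
$$\operatorname{Var}(N_i-1)_+=\lambda_i^2-g_i-g_i^2\le2g_i.$$
By the Cauchy–Schwarz inequality and the law of total variance,

$$\mathbb EZ\ge\sum_i\frac{\lambda_i^2\beta_i^2}{2+\lambda_i}\ge\frac{2t^2d^2}{n+t},\qquad\operatorname{Var}Z\le2\sum_i\Pr[N_i\ge2]+6\,\mathbb EZ.$$

Suppose $p=q$. Then $\mathbb EZ=0$ and $\Pr[N_i\ge2]\le\min\{1,2t^2q_i^2\}$. By Chebyshev's inequality, the probability of ever stopping is at most

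$$\frac2{81}\sum_i\ \sum_{t=1,2,4,\dots}\min\Big\{\frac1t,\ 2tq_i^2\Big\}\le\frac2{81}\sum_i6q_i<\frac16.$$

Here the terms with $t\le1/q_i$ sum to at most $4q_i$, and the others to at most $2q_i$.

Suppose $p\ne q$. Take the first power of two $t$ with $t^{3/2}d^2\ge300n$ and $t^{1/2}d^2\ge300$. Then $\mathbb EZ\ge300\sqrt t$, while $\sum_i\Pr[N_i\ge2]\le\sum_i\lambda_i/2=t$. Hence

$$\Pr[Z\le9\sqrt t]\le\frac{4(2t+6\mathbb EZ)}{(\mathbb EZ)^2}<0.09.$$

Each length exceeds $10t$ with probability at most $0.1$. So the rule stops by time $10t$ with probability more than $2/3$. ◀

**Proof of the upper bounds in Theorem 4.** Put $\Lambda_j=\Lambda(k_j,\epsilon_j)$, ignoring infinite $k_j$. Condition (I) gives $\Lambda_j>1$, and by definition
$$\big(\sqrt{n\Lambda_j}+\Lambda_j\big)\epsilon_j^{-2}\le2k_j.$$

For (a), run the tester of Theorem 7 with parameters $(\epsilon_j,e^{-\Lambda_j})$ on an initial segment of the stream, for every $j$. Stop when one of them rejects. This rule is proper by (I).

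For (b), do the same with Theorem 8 and errors $e^{-\Lambda_j}/2$, but only for $\epsilon_j\le n^{-1/4}$. In this range the first term in Theorem 8 is at most the second, so tester $j$ uses $O(k_j)$ samples. In parallel, run the rule of Lemma 16. For $\epsilon_j>n^{-1/4}$ we have $\epsilon_j^{-4}\le n^{2/3}\epsilon_j^{-4/3}$, so its deadline is $O(k_j)$ by (II). The combined level is at most $1/3$.

To obtain (2), let $j^*=\lceil\frac14\log_2n\rceil$ and set

$$L_j=3+2\log(1+|j-j^*|),\qquad k_j=n^{2/3}\epsilon_j^{-4/3}+\big(\sqrt{nL_j}+L_j\big)\epsilon_j^{-2}.$$

Then $\Lambda_j\ge L_j$, so (I) and (II) hold. For $j<j^*$ we have $L_j=O((n\epsilon_j^4)^{1/3})$, and hence $k_j=O(n^{2/3}\epsilon_j^{-4/3})$. For $j\ge j^*$ we have $L_j=O(\log\log(16+1/(n\epsilon_j^4)))$. Now use the least $j\ge2$ with $\epsilon_j\le d$, which satisfies $\epsilon_j\ge d/4$. ◀

### 4.3 The two properties

We prove the upper bounds in Theorem 5. Given $\epsilon$ and $N$, put $\gamma=\epsilon/13$ and use the following test.

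1. Draw $N$ samples. Let $\rho$ be a longest key seen, or the empty string if there is none. The *explained* symbols are $\bot$, the symbols $(i,\rho_i)$ with $i\le|\rho|$, and the keys that are prefixes of $\rho$. When testing $\mathcal P_0$, no key other than $\rho$ is explained.
2. Draw $N$ more samples, with empirical distribution $\hat p$. Accept if and only if $\hat p$ has unexplained mass at most $3\gamma$ and $y_{\hat p}(D)\ge x_{\hat p}(D)^3-4\gamma$ for every $D$.

By Theorem 10, the unexplained mass and all values of $x$ and $y$ are estimated within $\gamma$, except with probability $6e^{-2N\gamma^2}$. Assume that these estimates are accurate.

Suppose the test accepts. Then $p$ has unexplained mass at most $4\gamma$, and $y_p\ge x_p^3-8\gamma$. If $\rho$ is empty, $p$ is within $4\gamma$ of the point mass at $\bot$, which has both properties.

Otherwise move the unexplained mass to $\rho$. For $D<|\rho|$ this does not increase $x(D)$ or decrease $y(D)$, and for $D\ge|\rho|$ it makes $x(D)=0$. Then mix in the point mass at $\rho$ with weight $8\gamma$. This restores $y\ge x^3$, so the result has the property being tested. Hence $d\le12\gamma<\epsilon$.

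Now suppose $p$ has the property. Its unexplained mass is $x_p(|\rho|)+y_p(|\rho|)$, and the test accepts if this is at most $2\gamma$. If $x_p(0)+y_p(0)\le2\gamma$, this always happens. Otherwise let $D$ be the largest integer with $x_p(D)+y_p(D)>2\gamma$. Then $y_p(D)\ge\gamma^3$, and Step 1 finds a key longer than $D$ except with probability $e^{-Ny_p(D)}$.

Both errors are therefore at most $e^{-N\gamma^3}+6e^{-2N\gamma^2}$, which proves (a). Running the tests with $\epsilon=2^{-j}$ and $\delta=1/(6j^2)$, for $j\ge1$, on initial segments proves the upper bound in (c).

For (b), use $\gamma_j=2^{-j}/13$ and $N_j=3\gamma_j^{-3}$. Let $p\in\mathcal P_0$ have key mass $\kappa$. By the preceding analysis, Step 1 can cause an error only when $\kappa\ge\gamma_j^3$, and then with probability at most $e^{-N_j\kappa}$. So the level is at most

$$\sum_{r\ge0}e^{-3\cdot8^r}+\sum_{j\ge1}6e^{-6/\gamma_j}<\frac13.$$

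The first test with $2^{-j}\le d$ rejects with probability at least $2/3$ and uses $O(d^{-3})$ samples. ◀

### 4.4 Normal forms

We prove Theorem 6, using Lemma 12 with $K=10^8$.

**Proof of (a).** By Lemma 14, some rule $T$ of level at most $1/32$ meets $180k$. Define $T'$ to stop when $T$ stops, and also at any time $K2^j$ at which $W_{K2^j}\ge1/8$. Here $W$ is the statistic of Lemma 12 for *$T'$ itself*. This recursion is well founded, since $W_{K2^j}$ uses only runs of length at most $2^j$. Write $\tau'$ for the stopping time of $T'$.

Fix $q\in\mathcal P$. We show by induction on $t$ that $\Pr_q[\tau'\le t]\le1/16$. The statistics used up to time $t$ are unchanged if $T'$ is forbidden to stop after time $t-1$. Apply Lemma 12 to that truncated rule, for which $\pi\le1/16$ by induction. Chebyshev's inequality gives

$$\Pr_q[\tau'\le t]\le\frac1{32}+16^2\cdot\frac{4}{16\sqrt K}\le\frac1{16}.$$

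So $T'$ is proper.

Let $h(p)$ be the least $t$ with $\Pr_p[\tau'\le t]>1/4$, or $\infty$ if there is none. Since $T'$ stops no later than $T$, we have $h\le180k$. If $h(p)=\infty$, then $\tau'=\infty$ with probability at least $3/4$.

Otherwise choose $2^j\in[h(p),2h(p))$. Then $\mathbb E_pW_{K2^j}>1/4$, so $\Pr_p[\tau'>K2^j]\le64/\sqrt K$. Hence

$$\Pr_p[h(p)\le\tau'\le2Kh(p)]\ge\frac34-\frac{64}{\sqrt K}>\frac23.\qquad◀$$

**Proof of (b).** Block $j$ has $2K2^j$ samples. From it compute independent copies $W,W'$ of $W_{K2^j}$ for the given proper rule, and set

$$B_j=\begin{cases}3&\text{if both are at least }1/2,\\0&\text{if one is at least }1/2\text{ and the other is at most }5/12,\\1&\text{otherwise.}\end{cases}$$

For $q\in\mathcal P$, put $b=\Pr_q[W\ge1/2]$ and $c=\Pr_q[W\le5/12]$. Since $\mathbb E_qW\le1/3$, we have $b\le1-c\le144/\sqrt K$. Thus $b\le c$, and
$$\mathbb E_qB_j=1+2b^2-2bc\le1.$$
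The running product is a nonnegative supermartingale starting at $1$. By the maximal inequality, it reaches $3$ with probability at most $1/3$.

For any $p$, the event $B_j=0$ implies $|W-W'|\ge1/12$. So the probability that some $B_j$ vanishes is at most
$$288\sum_j\operatorname{Var}_pW_{K2^j}\le\frac{1152}{\sqrt K}<0.12.$$

If $k(p)<\infty$, let $j$ be the first index with $2^j\ge k(p)$. Then $\mathbb E_pW\ge2/3$, so $B_j=3$ except with probability $72/\sqrt K<0.01$. With probability more than $2/3$, the product therefore reaches $3$ within $8Kk(p)$ samples. ◀

## References

1. S. Agrawal, A. Ram, and A. Ramdas. On stopping times of power-one sequential tests: Tight lower and upper bounds. arXiv:2504.19952.
2. S.-O. Chan, I. Diakonikolas, G. Valiant, and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. In *SODA*, 2014.
3. L. Chen and J. Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774.
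4. C. Daskalakis and Y. Kawase. Optimal stopping rules for sequential hypothesis testing. In *ESA*, 2017.
5. R. Degenne and G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.
6. I. Diakonikolas, T. Gouleakis, D. M. Kane, J. Peebles, and E. Price. Optimal testing of discrete distributions with high probability. In *STOC*, 2021.
7. I. Diakonikolas, T. Gouleakis, J. Peebles, and E. Price. Optimal identity testing with high probability. arXiv:1708.02728.
8. A. Dvoretzky, J. Kiefer, and J. Wolfowitz. Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.*, 27, 1956.
9. R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.*, 35, 1964.
10. O. Fawzi, N. Flammarion, A. Garivier, and A. Oufkir. Sequential algorithms for testing identity and closeness of distributions. arXiv:2205.06069.
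11. E. Fischer and L. Fortnow. Tolerant versus intolerant testing for Boolean properties. *Theory of Computing*, 2, 2006.
12. M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56, 2008.
13. W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 19, 1948.
14. W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 1963.
15. R. M. Karp and R. Kleinberg. Noisy binary search and its applications. In *SODA*, 2007.
16. K. K. G. Lan and D. L. DeMets. Discrete sequential boundaries for clinical trials. *Biometrika*, 70, 1983.
17. P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 18, 1990. (Sharpens [8].)
18. L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inform. Theory*, 54, 2008.
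19. A. Ram and A. Ramdas. Power one sequential tests exist for weakly compact $\mathscr P$ against $\mathscr P^c$. arXiv:2604.03218.
20. A. Ramdas. A complete characterization of sequential testability and change detectability in i.i.d. models. arXiv:2609.05752.
21. A. Ramdas, P. Grünwald, V. Vovk, and G. Shafer. Game-theoretic statistics and safe anytime-valid inference. *Statistical Science*, 38, 2023.
22. H. Robbins. Statistical methods related to the law of the iterated logarithm. *Ann. Math. Statist.*, 41, 1970.
23. A. Saha and A. Ramdas. Beyond least-favorable distribution pairs: Asymptotically instance-optimal robust hypothesis testing. arXiv:2611.02130.
24. F. Spitzer. A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.*, 82, 1956.
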